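# The Critical Map Radius of Non-convex Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local solvers for pose graph optimization (PGO), such as the parallelizable Riemannian ADMM (PRADMM) of Chen, Cui, Han and Qi, reach stationary points that may be wrong even when all measurements are exact. We ask how large a map can be before spurious local minimizers appear, and which objective postpones them longest. Let $\kappa$ and $w$ be the rotation and translation weights, and set $r_*=\sqrt{\kappa/(24w)}$. If the true positions lie in a ball of radius $r_*$, the unit quaternion model has no spurious second-order stationary point on any connected graph. Our main result is the converse: for every $r>r_*$, some noiseless pose graph of radius at most $r$ has a spurious local minimizer. The converse holds for every continuous edge loss that agrees with the quaternion loss to second order and dominates a positive multiple of it. Hence the quaternion model is optimal among all such losses. For large penalties, the same radius decides whether PRADMM recovers the poses from almost every initial point on all graphs.

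## 1 Introduction

PGO estimates the poses of a robot from relative measurements, and is a standard back end for simultaneous localization and mapping. Chen et al. (2026) write the problem in unit quaternions and solve it by PRADMM. They prove that bounded iterates converge to a stationary point when the penalty is large.

However, a stationary point need not be the true trajectory. With rotation matrices, a noiseless loop of five poses already has a spurious local minimizer. Quaternions remove this obstruction, but the translations introduce a length scale, because a small angular error moves distant points far. We determine the exact size of the map at which this effect can create new minimizers.

### 1.1 Related Work

**Pose Graph Optimization.** Wang et al. (2012) and Kong et al. (2019) analyzed the minima of small or specially structured planar problems. Carlone (2013) related the basin of the Gauss–Newton method to the measurement weights and the distances between poses. SE-Sync (Rosen et al. 2019) obtains global optimality at low noise through a semidefinite relaxation. More recently, Zhao, Zhu and So (2026) proved recovery guarantees for a dual quaternion method, and Ding et al. (2026) derived analytical conditions for global optimality from the landscape of PGO. The model studied here is due to Chen et al. (2024). We know of no exact graph-independent threshold in this literature, nor of an obstruction that applies to a whole class of losses.

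**Benign Landscapes.** Without translations, the noiseless quaternion problem is consensus on the three-sphere, which is benign on every connected graph (Markdahl, Thunberg and Gonçalves 2018). This is the case of radius zero below. McRae and Boumal (2024) and Ling (2026) treat low-rank relaxations of orthogonal synchronization, also without translations. Our positive result uses the averaging of second variations over conformal fields, a classical device for harmonic maps (Leung 1982).

**Variational and Dynamical Tools.** Our counterexample stabilizes the identity map of the three-sphere, whose instability was computed by Smith (1975). The Skyrme model stabilizes the same map by a different, quartic term (Manton 1987). To pass to finite graphs we follow the local minimizer argument of Kohn and Sternberg (1989), with a compactness estimate in the style of Bourgain, Brezis and Mironescu (2001). Saddle avoidance follows Lee et al. (2019); see Li, Zhu and Li (2026) for Bregman ADMM.

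### 1.2 Main Contributions

- We show that the critical radius of the quaternion model is exactly $r_*$, with the endpoint on the benign side (Theorems 1 and 2). The principal work is the construction of spurious minimizers at every larger radius.
- We show that no coercive loss with the same quadratic approximation has a larger critical radius (Theorem 2).
- We deduce the same threshold for recovery by PRADMM, for every dual step $\tau\in(0,2)$ (Theorem 3).

## 2 Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ vertices whose underlying undirected graph is connected. Write $\mathbb U$ for the unit quaternions, identify $\mathbb R^3$ with the pure quaternions, and put $R(q)x=qxq^*$. Vertex $i$ has an unknown pose $(q_i,t_i)\in\mathbb U\times\mathbb R^3$, and edge $(i,j)$ carries a measurement $(q_{ij},t_{ij})$. With isotropic weights $w,\kappa>0$, the model of Chen et al. (2026) is

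$$
\min\ \Phi=\sum_{(i,j)\in\mathcal E}\ell_0,\qquad
\ell_0=w|t_j-t_i-R(q_i)t_{ij}|^2+\kappa|q_j^*q_iq_{ij}-1|^2. \tag{1}
$$

The data are *exact* if there are true poses $(\bar q_i,x_i)$ with

$$
q_{ij}=\bar q_i^*\bar q_j,\qquad t_{ij}=R(\bar q_i)^\top(x_j-x_i).
$$

As in the generative model of that paper, the sign of $q_{ij}$ is part of the measurement. The data have *radius at most $r$* if all $x_i$ lie in a closed ball of radius $r$, which we center at the origin. A local minimizer is *spurious* if it is not global. A *second-order stationary point* has zero Riemannian gradient and positive semidefinite Hessian.

We compare (1) with the objectives $\Phi_\ell=\sum_{\mathcal E}\ell$ built from other losses.

**Assumption 1.** The loss $\ell$ is a continuous function of $(q_i,q_j,t_j-t_i,q_{ij},t_{ij})$. Uniformly for $t_{ij}$ in bounded sets:

1. $\ell\ge c_0\ell_0$ for some $c_0>0$.
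2. For every $\varepsilon>0$ there is $\varrho>0$ such that $|\ell-\ell_0|\le\varepsilon\ell_0$ whenever $\ell_0\le\varrho$.

The second condition says that $\ell$ weights small errors as (1) does. For example, one may use the squared geodesic distance on $\mathbb U$, or apply a Huber or Cauchy kernel to the rotation term.

The *critical radius* $r(\ell)$ is the supremum of those $r$ for which $\Phi_\ell$ has no spurious local minimizer, for all connected graphs and all exact data of radius at most $r$. We set $r(\ell)=0$ if there is no such $r$. We shall prove

$$
r(\ell)\le r(\ell_0)=r_*=\sqrt{\frac{\kappa}{24w}}. \tag{2}
$$

**Remark 1.** The chordal loss on $SO(3)$ ignores quaternion signs and falls outside Assumption 1. Its critical radius is zero, by the well-known twisted states. Indeed, on a cycle of $n\ge5$ poses at one position, its rotation cost is proportional to $\sum\sin^2\theta_i$, where $2\theta_i$ are the residual angles. Near the state that makes one full turn in equal steps, $\sum\theta_i\ge\pi$. That state is a local minimizer because $\sin^2$ is increasing and convex on $[0,\pi/4]$.

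## 3 Landscape Analysis

All proofs are in the appendix.

### 3.1 Reformulation via Pose Errors

For exact data, put $u_i=q_i\bar q_i^*$, $R_i=R(u_i)$ and $y_i=t_i-R_ix_i$. This smooth change of variables gives

$$
\Phi=\sum_{(i,j)\in\mathcal E}\kappa|u_j-u_i|^2+w|\rho_{ij}|^2,\qquad
\rho_{ij}=y_j-y_i+(R_j-R_i)x_j. \tag{3}
$$

Thus $\Phi=0$ exactly when $(u_i,y_i)$ is constant, that is, at the true poses up to a common rigid motion. The position $x_j$ acts as a lever arm on the edge $(i,j)$.

### 3.2 Maps Within the Critical Radius

For $b\in\mathbb R^4$, move every $u_i$ along the geodesic with initial velocity $b-\langle b,u_i\rangle u_i$, and keep $y$ fixed. Let $\ddot\Phi_b$ be the second derivative of $\Phi$ along this curve.

**Lemma 1.** *Suppose the data are exact with radius at most $r$, and put $c_{ij}=\langle u_i,u_j\rangle$. At a stationary point of $\Phi$, summing over an orthonormal basis of $\mathbb R^4$ gives*

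$$
\frac12\sum_b\ddot\Phi_b\le-\sum_{(i,j)\in\mathcal E}\Big\{2(1-c_{ij})\big[\kappa(2-c_{ij})-24wr^2\big]+8w|\rho_{ij}|^2\Big\}.
$$

**Theorem 1.** *For exact data of radius at most $r_*$ on any connected graph, every second-order stationary point of (1) is a global minimizer.*

### 3.3 Maps Beyond the Critical Radius

Lemma 1 tests only four of the $6n$ directions. Nevertheless, its constant cannot be improved.

Fix $r>r_*$. Decreasing $r$ if necessary, assume that

$$
\mu:=wr^2/\kappa\in(1/24,\,1/20).
$$

Rescale lengths and the loss so that $r=\kappa=1$ and $w=\mu$.

We first build a continuum of poses whose rotation errors sweep out all of $\mathbb U$. The lever arms make the translation term vanish at this configuration, while it resists the unstable directions as strongly as Lemma 1 allows. A torus of high dimension prevents the positions from relaxing this resistance away.

**A continuum of poses.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $G=\mathbb U\times(\mathbb T^3)^K$. This is a compact group with points $z=(g,\phi)$, where $\phi=(\phi_1,\dots,\phi_K)$. The scalar coordinates of $\phi$ are $\phi_\alpha$, with $\alpha=(k,a)$, $1\le k\le K$ and $a\in\{1,2,3\}$. We write $\|\cdot\|$ for the $L^2$ norm under the Haar probability measure, and $\mathbb E$ for uniform averages.

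Let $(N_a,P_a,M_a)=(e_a,e_{a+1},e_{a+2})$ be the three cyclic coordinate frames of $\mathbb R^3$. Let $D_a$ be the derivative along $g\mapsto e^{\theta N_a}g$, and let $\partial_\alpha=\partial/\partial\phi_\alpha$. Let $\psi=\operatorname{dist}(\cdot,\mathbb Z)$, with right derivative $\sigma\in\{\pm1\}$. For $\iota=(\alpha,\pm)$ define a vector field and a unit lever arm by

$$
X_\iota=D_a\pm\partial_\alpha,\qquad x_\iota(z)=\pm\sigma(\phi_\alpha)R(g)^\top P_a .
$$

For $(u,y)\in H^1(G;\mathbb U\times\mathbb R^3)$, the analogue of (3) is

$$
\mathcal J(u,y)=\mathbb E_\iota\Big[\|X_\iota u\|^2+\mu\big\|X_\iota y+\big(X_\iota R(u)\big)x_\iota\big\|^2\Big].
$$

Consider the configuration

$$
u^\circ=g,\qquad y^\circ=-2\sum_{\alpha=(k,a)}\psi(\phi_\alpha)M_a .
$$

Since $(X_\iota R(g))x_\iota=\pm2\sigma(\phi_\alpha)M_a=-X_\iota y^\circ$, its translation residual vanishes, and $\mathcal J(u^\circ,y^\circ)=1$. The second variation in the direction $(\omega g,2\eta)$, where $\omega,\eta\in H^1(G;\mathbb R^3)$, is described by the form

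$$
\mathcal H(\omega,\eta)=\mathbb E_\iota\|X_\iota(\omega g)\|^2-\|\omega\|^2+4\mu\,\mathbb E_\iota\big\|X_\iota\eta+X_\iota\big([\omega]_\times R(g)\big)x_\iota\big\|^2 .
$$

In the last term, $X_\iota$ acts on the matrix only.

**Lemma 2.** *If $K$ is sufficiently large, then $\mathcal H(\omega,\eta)\le0$ implies that $\omega$ is constant.*

Fix such a $K$, and define $d(u)=\min_{p\in\mathbb U}\|u-pg\|$. Every constant map has $d=\sqrt2$.

**Lemma 3.** *There is $\delta\in(0,1)$ such that $\mathcal J(u,y)>1$ whenever $0<d(u)\le\delta$.*

**Finite pose graphs.** For $h\in(0,1)$, partition $G$ into finitely many cells $A$ of positive measure and diameter at most $h^2$, and choose points $z_A\in A$. Each cell is a vertex with true pose $(1,0)$.

Draw $z\in G$, $\iota$ and $\vartheta\in[0,1]$ independently and uniformly, and let $z'$ be the image of $z$ under the flow of $X_\iota$ for time $h\vartheta$. Let $A\ni z$ and $A'\ni z'$ be their cells. For every value of $(A,A',\iota)$ with $A\ne A'$ and probability $\mathsf p>0$, add $\lceil L\mathsf p\rceil$ new vertices $m$. Each has true pose $(1,x_\iota(z_A))$ and the two edges $(A,m)$ and $(A',m)$. Choose $L$ so large that $\lceil L\mathsf p\rceil\le(1+h)L\mathsf p$ for all these values.

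This defines a simple graph $\mathcal G_h$ with exact data of radius at most one. Put $\widehat\Phi_h=6\Phi_\ell/(Lh^2)$. A configuration on $\mathcal G_h$ determines a map $(u_h,y_h)$ on $G$, equal to $(q_A,t_A)$ on the cell $A$.

**Lemma 4.** *Under Assumption 1, the graph $\mathcal G_h$ is connected, and the following hold as $h\to0$.*

1. *There are configurations with $d(u_h)\to0$ and $\limsup\widehat\Phi_h\le1$.*
2. *If $\widehat\Phi_h$ is bounded along a sequence of configurations, then a subsequence of $(u_h,y_h-\int y_h)$ converges in $L^2$ to some $(u,y)\in H^1$ with $\mathcal J(u,y)\le\liminf\widehat\Phi_h$.*

**Theorem 2.** *Let $\ell$ satisfy Assumption 1 and let $r>r_*$. There is a finite connected graph with exact data of radius at most $r$ on which $\Phi_\ell$ has a spurious local minimizer. Consequently, (2) holds.*

**Remark 2.** On a fixed graph, both conclusions for (1) survive sufficiently small noise. Eliminating $t$ and fixing $q_1$ leaves a function on the compact manifold $\mathbb U^{n-1}$ that depends smoothly on the data. In Theorem 1 its only second-order stationary point is a nondegenerate minimizer, and this property is open in $C^2$. In Theorem 2 the minimizer has positive value and lies behind the strict barrier (11), which is preserved under uniformly small perturbations.

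**Remark 3.** If positions and rotation angles are weighted by $\sigma_t^{-2}$ and $\sigma_\theta^{-2}$, then $\kappa=4\sigma_\theta^{-2}$ and $r_*=\sigma_t/(\sqrt6\,\sigma_\theta)$. For 5 cm and 1 mrad, this is about 20 m.

## 4 Convergence Analysis

PRADMM duplicates the poses as $v=(p,t)\in\mathbb U^n\times\mathbb R^{3n}$ and $v'=(q,s)\in\mathbb R^{4n}\times\mathbb R^{3n}$. With scalar weight matrices and a common penalty $\beta$, it uses

$$
F(v,v')=\sum_{(i,j)\in\mathcal E}w|t_j-s_i-q_it_{ij}p_i^*|^2+\kappa|p_j^*q_iq_{ij}-1|^2,
$$

$$
\mathcal L_\beta=F-\langle\Lambda,v-v'\rangle+\tfrac\beta2|v-v'|^2 .
$$

An iteration minimizes $\mathcal L_\beta$ over $p,q,t,s$ in turn, each with a proximal term whose matrix is a fixed positive multiple of the identity at every vertex. It then replaces $\Lambda$ by $\Lambda-\tau\beta(v-v')$. Note that $F(v,v)=\Phi(v)$.

Fix the graph, the data and $\tau\in(0,2)$. We adapt the Lyapunov argument of Chen et al. (2026) so that it controls $\Phi$ itself. Put $\varsigma=(1-|1-\tau|)/2$ and

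$$
\pi=\beta(v-v'),\quad \nu=\Lambda+\nabla_{v'}F,\quad e=|\nu|+\varsigma|\pi|,\quad \Psi=\Phi(v)+e^2 .
$$

Write $\zeta_k=|v^{k+1}-v^k|$.

**Lemma 5.** *For every $C_0$ there are $\beta_0,c,C>0$ such that $\beta\ge\beta_0$ and $\Psi^k\le C_0$ imply*

$$
\zeta_k\le C/\beta,\qquad \Psi^{k+1}\le\Psi^k-c(\zeta_k+e_k)^2,\qquad |\operatorname{grad}\Phi(v^k)|\le C\beta(\zeta_k+e_k).
$$

**Theorem 3.** *Let $\tau\in(0,2)$.*

1. *Suppose the data are exact with radius at most $r_*$, and let $\mathcal K\subset\mathbb U^n\times\mathbb R^{17n}$ be a bounded set of initial points $(v,v',\Lambda)$. For every sufficiently large $\beta$, PRADMM converges to the true poses, up to a rigid motion, from almost every point of $\mathcal K$.*
2. *For every $r>r_*$ there is a connected graph with exact data of radius at most $r$ such that, for every sufficiently large $\beta$, PRADMM converges to a non-optimal point from a nonempty open set of initial points.*

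## 5 Conclusion

The quaternion model is benign on all noiseless pose graphs of radius at most $r$ exactly when $24wr^2\le\kappa$. No loss satisfying Assumption 1 extends this range, and PRADMM inherits the threshold. The statement is a worst case over graphs, so a particular graph may remain benign far beyond $r_*$. Our counterexamples come from a limiting argument that gives no explicit bound on their size or degree. The critical radius under a degree bound remains open.

# Appendix

Appendix A collects notation and quoted results. Appendices B and C prove the results of Sections 3 and 4.

## A Notation and Preliminaries

We write $|\cdot|$ for Euclidean norms and $[\omega]_\times x=\omega\times x$. Along $u(\theta)=e^{\theta\omega}u$ with $\omega$ pure, we have $\dot R=2[\omega]_\times R$. We use three standard results.

**Spectrum of the three-sphere.** The Laplacian $-\sum_aD_a^2$ on $\mathbb U$ has smallest nonzero eigenvalue $3$. For $\omega:\mathbb U\to\mathbb R^3$, put

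$$
\mathcal B(\omega)=\mathbb E_a\|D_a(\omega g)\|^2-\|\omega\|^2 .
$$

Then $3\mathcal B$ is the index form of the identity map, evaluated at the tangent field $\omega g$. Its operator is $\Delta_H-4$, where $\Delta_H$ is the Hodge Laplacian (Smith 1975). The eigenvalues of $\Delta_H$ are $3$ on gradients of linear functions, $4$ on Killing fields, and otherwise at least $8$. Hence the eigenvalues of $\mathcal B$ are:

- $-1/3$ on the *conformal fields* $\omega=\operatorname{Im}(bg^*)$, $b\in\mathbb R^4$, which are odd in $g$;
- $0$ on the fields $\omega=c+R(g)c'$, $c,c'\in\mathbb R^3$, which are even in $g$;
- at least $4/3$ on the orthogonal complement.

**Łojasiewicz inequality** (Łojasiewicz 1963). Let $f$ be real analytic and $f_\infty\in\mathbb R$. On any compact set there are $C>0$ and $\gamma\in[1/2,1)$ such that $|f-f_\infty|^\gamma\le C|\operatorname{grad}f|$ wherever $|f-f_\infty|$ is sufficiently small.

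**Center-stable manifolds** (Shub 1987, Theorem III.7). Suppose a smooth map is a local diffeomorphism at a fixed point, and its derivative there has spectral radius greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it form a null set.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Fix an edge and write $c=c_{ij}$ and $x=x_j$. The curve at a vertex is $e^{\theta\omega_b}u$ with $\omega_b=\operatorname{Im}(bu^*)$. Since $\sum_b\omega_b\omega_b^\top=I_3$,

$$
\sum_b\ddot u=-3u,\qquad \sum_b\ddot R=4\sum_b[\omega_b]_\times^2R=-8R .
$$

Moreover, $\sum_b|\dot u_j-\dot u_i|^2=|u_ju_j^\top-u_iu_i^\top|_F^2=2(1-c^2)$. The rotation term therefore contributes

$$
\kappa\big[2(1-c^2)-6(1-c)\big]=-2\kappa(1-c)(2-c) \tag{4}
$$

to $\frac12\sum_b\ddot\Phi_b$. The translation term contributes

$$
w\sum_b|(\dot R_j-\dot R_i)x|^2-8w\langle\rho_{ij},(R_j-R_i)x\rangle. \tag{5}
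$$

Stationarity under scaling of $y$ gives $\sum_{\mathcal E}\langle\rho_{ij},y_j-y_i\rangle=0$. So the last terms of (5) add up to $-8w\sum_{\mathcal E}|\rho_{ij}|^2$.

For the first term, differentiating $uxu^*$ gives $\frac12\dot Rx=\operatorname{Im}(bxu^*)-\langle b,u\rangle Rx$. With $\Delta=u_j-u_i$, we thus have $\frac12(\dot R_j-\dot R_i)x=I_b-J_b$, where

$$
I_b=\operatorname{Im}(bx\Delta^*),\qquad J_b=\langle b,u_j\rangle R_jx-\langle b,u_i\rangle R_ix .
$$

Multiplication by a unit quaternion is an isometry, so

$$
\begin{aligned}
\sum_b|I_b|^2&=3|x|^2|\Delta|^2,\\
\sum_b\langle I_b,J_b\rangle&=\langle u_jx\Delta^*,u_jxu_j^*\rangle-\langle u_ix\Delta^*,u_ixu_i^*\rangle=|x|^2|\Delta|^2,\\
\sum_b|J_b|^2&=|x|^2|\Delta|^2+c\,|(R_j-R_i)x|^2 .
\end{aligned}
$$

Now $|\Delta|^2=2(1-c)$ and $|(R_j-R_i)x|^2\le4(1-c^2)|x|^2$. Hence, for either sign of $c$,

$$
\sum_b|(\dot R_j-\dot R_i)x|^2=16(1-c)|x|^2+4c\,|(R_j-R_i)x|^2\le48(1-c)r^2 .
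$$

Combining this with (4) and (5) proves the lemma. ∎

### B.2 Proof of Theorem 1

At a second-order stationary point, every $\ddot\Phi_b$ is nonnegative. Lemma 1 with $24wr^2=\kappa$ gives

$$
\sum_{\mathcal E}2\kappa(1-c_{ij})^2+8w|\rho_{ij}|^2\le0 .
$$

Therefore $\Phi=0$. ∎

### B.3 Proof of Lemma 2

Write $\sigma_\alpha=\sigma(\phi_\alpha)$ and define

$$
S_a\omega=D_a\omega\times P_a+2\,\omega\times M_a,
$$

$$
U_\alpha=D_a\eta+\sigma_\alpha\,\partial_\alpha\omega\times P_a,\qquad V_\alpha=\partial_\alpha\eta+\sigma_\alpha S_a\omega .
$$

The residual in the last term of $\mathcal H$ equals

$$
X_\iota\eta\pm\sigma_\alpha(X_\iota\omega\times P_a+2\,\omega\times M_a)=U_\alpha\pm V_\alpha .
$$

Abbreviate $\|U\|^2=\mathbb E_\alpha\|U_\alpha\|^2$, and likewise $\|V\|^2$ and $\|\partial\omega\|^2$. Averaging over the sign gives

$$
\mathcal H=\mathcal B(\omega)+\|\partial\omega\|^2+4\mu\big(\|U\|^2+\|V\|^2\big), \tag{6}
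$$

where $\mathcal B$ is now also integrated over $\phi$. This form is invariant under $g\mapsto-g$, so it is the sum of its values on the even and odd parts of $(\omega,\eta)$. It suffices to show that both values are nonnegative, and vanish only if the corresponding part of $\omega$ is constant.

**Even part.** Here $\mathcal B\ge0$, so $\mathcal H\ge0$. Equality forces $\omega=c+R(g)c'$ with $c,c'$ independent of $\phi$, and $U=V=0$. From $U=0$, the field $\eta$ is independent of $g$. From $V=0$, so is $S_a\omega$. For $\omega'=R(g)c'$ we have $D_a\omega'=2N_a\times\omega'$, whence

$$
S_a\omega'=-2\langle\omega',N_a\rangle P_a .
$$

This is independent of $g$ only if $c'=0$. So $\omega$ is constant.

**An identity for conformal fields.** Fix $a$, drop it from the notation, and write $bg^*=b_0+\omega_0$ with $\omega_0=\omega_NN+\omega_PP+\omega_MM$. From $D(bg^*)=-bg^*N$ we get

$$
Db_0=\omega_N,\quad D\omega_N=-b_0,\quad D\omega_P=-\omega_M,\quad D\omega_M=\omega_P .
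$$

It follows that $S\omega_0=\omega_PN-2\omega_NP-b_0M$. The adjoint of $S$ on $L^2(\mathbb U;\mathbb R^3)$ is $S^*f=-P\times Df+2M\times f$. Thus

$$
S^*S\omega_0=5\omega_NN+2\omega_PP-\omega_MM .
$$

Averaging over the three cyclic frames yields

$$
\mathbb E_aS_a^*S_a\omega_0=2\omega_0 . \tag{7}
$$

**Odd part.** Write $\omega=\omega_0+\omega_1$, where $\omega_0(\cdot,\phi)$ is the projection of $\omega(\cdot,\phi)$ onto the conformal fields. Then

$$
\mathcal B(\omega)\ge-\tfrac13\|\omega_0\|^2+\tfrac43\|\omega_1\|^2,\qquad \|\partial\omega_0\|\le\|\partial\omega\| .
$$

Let $\varepsilon>0$. Choose a smooth $\chi:\mathbb T^3\to[0,1]$ that vanishes near the set where some coordinate lies in $\frac12\mathbb Z$. We can make $\|1-\chi\|_{L^{3/2}}$ as small as we wish. By Hölder's inequality and the embedding $H^1(\mathbb T^3)\subset L^6(\mathbb T^3)$, applied in each $\phi_k$, we may therefore choose $\chi$ independently of $K$ so that

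$$
\mathcal M:=\mathbb E_k\int\chi(\phi_k)|\omega_0|^2\ge(1-\varepsilon)\|\omega_0\|^2-\varepsilon\|\partial\omega\|^2 . \tag{8}
$$

Put

$$
W_\alpha=\chi(\phi_k)\sigma_\alpha S_a\omega_0,\qquad Z=\mathbb E_\alpha\partial_\alpha W_\alpha .
$$

The factor $\chi(\phi_k)\sigma_\alpha$ is smooth. By (7), $\mathbb E_\alpha\langle\sigma_\alpha S_a\omega,W_\alpha\rangle=2\mathcal M$ and $\mathbb E_\alpha\|W_\alpha\|^2\le2\mathcal M$. Integration by parts now gives

$$
\|V\|^2\ge\mathbb E_\alpha\big[2\langle V_\alpha,W_\alpha\rangle-\|W_\alpha\|^2\big]\ge2\mathcal M-2\|\eta\|\|Z\| .
$$

Since $\eta$ is odd in $g$, we have $\|\eta\|\le(\mathbb E_a\|D_a\eta\|^2)^{1/2}\le\|U\|+\|\partial\omega\|$. Completing the square in $\|U\|$, we obtain

$$
\|U\|^2+\|V\|^2\ge2\mathcal M-\|Z\|^2-2\|\partial\omega\|\|Z\| . \tag{9}
$$

Parseval's identity in $\phi$ and the Cauchy–Schwarz inequality give $\|Z\|^2\le\mathbb E_{\alpha,\alpha'}\|\partial_{\alpha'}W_\alpha\|^2$. For $\alpha'=(k',a')$,

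$$
\partial_{\alpha'}W_\alpha=\chi\,\sigma_\alpha S_a\partial_{\alpha'}\omega_0+\mathbf 1_{\{k=k'\}}(\partial_{a'}\chi)\,\sigma_\alpha S_a\omega_0 .
$$

The event $k=k'$ has probability $1/K$. By (7) and the triangle inequality,

$$
\|Z\|\le\sqrt2\,\big(\|\partial\omega\|+K^{-1/2}\|\nabla\chi\|_\infty\|\omega_0\|\big).
$$

Because $2+2\sqrt2<5$, the quantity subtracted in (9) is at most $5\|\partial\omega\|^2+C_\chi\|\omega_0\|^2/K$, where $C_\chi$ depends only on $\chi$. Substituting (8) and (9) into (6) gives

$$
\mathcal H\ge\Big(8\mu(1-\varepsilon)-\frac13-\frac{4\mu C_\chi}{K}\Big)\|\omega_0\|^2+\frac43\|\omega_1\|^2+(1-20\mu-8\mu\varepsilon)\|\partial\omega\|^2 .
$$

Since $1/24<\mu<1/20$, all three coefficients are positive if we choose first $\varepsilon$ small and then $K$ large. So the odd part contributes a nonnegative value, which vanishes only if its $\omega$ is zero. ∎

### B.4 Proof of Lemma 3

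Suppose instead that $\mathcal J(u_n,y_n)\le1$ and $0<\varepsilon_n:=d(u_n)\to0$. The functional is invariant under $(u,y)\mapsto(pu,R(p)y+c)$. We may thus assume that $\|u_n-g\|=\varepsilon_n$ and $\int(y_n-y^\circ)=0$. Optimality of $p=1$ in the definition of $d$ gives $\int\operatorname{Im}(u_ng^*)=0$. Set

$$
\xi_n=\frac{u_n-g}{\varepsilon_n},\qquad \eta_n=\frac{y_n-y^\circ}{2\varepsilon_n},\qquad T_n=\frac{R(u_n)-R(g)}{2\varepsilon_n}.
$$

We have $X_\iota^2g=-g$, and $2\langle g,\xi_n\rangle=-\varepsilon_n|\xi_n|^2$ pointwise. Hence

$$
\|X_\iota u_n\|^2=1+\varepsilon_n^2\big(\|X_\iota\xi_n\|^2-\|\xi_n\|^2\big),
$$

and $\mathcal J(u_n,y_n)\le1$ becomes

$$
\mathbb E_\iota\Big[\|X_\iota\xi_n\|^2+4\mu\|X_\iota\eta_n+(X_\iota T_n)x_\iota\|^2\Big]\le\|\xi_n\|^2=1 . \tag{10}
$$

The fields $X_\iota$ span every tangent space, so $\xi_n$ is bounded in $H^1$. Moreover,

$$
2T_nx=\xi_nxg^*+gx\xi_n^*+\varepsilon_n\xi_nx\xi_n^*,\qquad \varepsilon_n|\xi_n|\le2 .
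$$

Therefore $T_n$ is bounded in $H^1$, and by (10) so is $\eta_n$.

Pass to a subsequence along which $\xi_n,\eta_n,T_n$ converge weakly in $H^1$ and strongly in $L^2$, to $\xi,\eta,T$. Since $\varepsilon_n|\xi_n|^2\to0$ in $L^1$, we have $\xi=\omega g$ with $\omega$ pure, and $T=[\omega]_\times R(g)$. Also $\|\omega\|=1$ and $\int\omega=0$. Weak lower semicontinuity in (10) gives $\mathcal H(\omega,\eta)\le0$, which contradicts Lemma 2. ∎

### B.5 Proof of Lemma 4

Expectations below are over $(z,\iota,\vartheta)$, and constants are independent of $h$. Write $\Delta f=f(z')-f(z)$ and $Q_h(f)=3h^{-2}\mathbb E|\Delta f|^2$.

**A translation estimate.** The flow of $X_\iota$ consists of left translations of $G$, so it defines a unitary group $e^{\theta X_\iota}$ on $L^2$. For real $\lambda$,

$$
\frac3{h^2}\int_0^1|e^{ih\vartheta\lambda}-1|^2d\vartheta=\frac6{h^2}\Big(1-\frac{\sin h\lambda}{h\lambda}\Big)\ge c\min(\lambda^2,h^{-2}),
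$$

while $|e^{i\theta\lambda}-1|^2\le(\theta^2+4h^2)\min(\lambda^2,h^{-2})$. The spectral theorem gives

$$
\|e^{\theta X_\iota}f-f\|\le C(|\theta|+h)\,Q_h(f)^{1/2}.
$$

The $X_\iota$ span the Lie algebra of the compact connected group $G$. Every $\bar z\in G$ is therefore a product of boundedly many of these flows, with times $O(\operatorname{dist}(\bar z,1))$. Consequently,

$$
\|f(\bar z\,\cdot)-f\|\le C\big(\operatorname{dist}(\bar z,1)+h\big)\,Q_h(f)^{1/2}. \tag{$\ast$}
$$

The indicator of the union of the cells in a component of $\mathcal G_h$ has $Q_h=0$. By $(\ast)$ it is constant, so $\mathcal G_h$ is connected.

**The cost of an added vertex.** Put

$$
\mathcal D=|\Delta u_h|^2+\mu\,|\Delta y_h+(\Delta R(u_h))\,x_\iota(z_A)|^2 .
$$

This depends only on $(A,A',\iota)$ and vanishes if $A=A'$. At an added vertex $m$ of this type, with true position $x$, the edge $(A,m)$ has

$$
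\ell_0=|q_m-q_A|^2+\mu|t_m-t_A-R(q_A)x|^2,
$$

and similarly for $(A',m)$. The two values of $\ell_0$ sum to at least $\mathcal D/2$. So the two values of $\ell$ sum to at least $c_0\mathcal D/2$.

Take $\varepsilon\in(0,1)$ and $\varrho$ as in Assumption 1. If both edges have $\ell_0\le\varrho$, their cost is at least $(1-\varepsilon)\mathcal D/2$. Otherwise it is at least $c_0\varrho$. Summing over the added vertices gives

$$
\widehat\Phi_h\ge\frac{3c_0}{h^2}\,\mathbb E\mathcal D,\qquad
\widehat\Phi_h\ge\frac{3(1-\varepsilon)}{h^2}\,\mathbb E\big[\mathcal D\,\mathbf 1_{\{\mathcal D\le c_0\varrho\}}\big]. \tag{$\ast\ast$}
$$

**Part 1.** Give the cell $A$ the pose $(u^\circ,y^\circ)(z_A)$. Both maps are Lipschitz, so $|\Delta u_h|=h\vartheta+O(h^2)$, and the translation residual in $\mathcal D$ is $O(h)$. The continuum residual vanishes, so the discrete one is $O(h^2)$ unless $\phi_\alpha$ is within $2h$ of $\frac12\mathbb Z$. That event has probability $O(h)$. Hence $\mathbb E\mathcal D=h^2/3+O(h^3)$.

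Put $q_m$ at the geodesic midpoint of $q_A$ and $q_{A'}$. Put $t_m$ at the midpoint of $t_A+R(q_A)x$ and $t_{A'}+R(q_{A'})x$. Since $\mathcal D=O(h^2)$, the two edges cost $(\frac12+o(1))\mathcal D$ uniformly. By the choice of $L$, we get $\limsup\widehat\Phi_h\le1$. Also $d(u_h)=O(h^2)$.

**Part 2.** Pass to a subsequence that attains the lower limit, and assume $\int y_h=0$. By $(\ast\ast)$, $Q_h(u_h)$ is bounded. Then so are $Q_h(R(u_h))$ and $Q_h(y_h)$. Averaging $(\ast)$ over $\bar z$ bounds $\|y_h\|$.

By $(\ast)$ again, each of these maps is within $C(\varepsilon'+h)$ of its convolution with a bump function of width $\varepsilon'$. Such convolutions are compact operators on $L^2(G)$. A diagonal argument gives a subsequence with $(u_h,y_h)\to(u,y)$ in $L^2$, and then $R(u_h)\to R(u)$.

Let $f_h\to f$ be any of these three sequences, and fix $\iota$. The quotients $\Delta f_h/h$ are bounded in $L^2(G\times[0,1])$. Moving the difference onto a smooth test function shows that they converge to $\vartheta X_\iota f$ as distributions. Thus $f\in H^1$, and the convergence is weak in $L^2$.

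Furthermore, $x_\iota(z_A)\to x_\iota(z)$ almost everywhere. Since $\mathbb E\mathcal D\to0$, also $\mathbf 1_{\{\mathcal D\le c_0\varrho\}}\to1$ in measure. These factors are bounded, so their products with the quotients converge weakly to the products of the limits. The second inequality in $(\ast\ast)$ now yields

$$
\liminf\widehat\Phi_h\ge3(1-\varepsilon)\int_0^1\vartheta^2d\vartheta\ \mathcal J(u,y)=(1-\varepsilon)\mathcal J(u,y).
$$

Let $\varepsilon\to0$. ∎

### B.6 Proof of Theorem 2

Take $\delta$ from Lemma 3. We claim that

$$
\liminf_{h\to0}\ \inf\{\widehat\Phi_h:d(u_h)=\delta\}>1 .
$$

Otherwise, Lemma 4(2) and the $L^2$ continuity of $d$ give $(u,y)$ with $d(u)=\delta$ and $\mathcal J(u,y)\le1$, contrary to Lemma 3. Together with Lemma 4(1), the claim shows that for all small $h$,

$$
\min_{d(u_h)\le\delta}\Phi_\ell<\inf_{d(u_h)=\delta}\Phi_\ell . \tag{11}
$$

The minimum is attained: $\Phi_\ell$ is continuous, and its sublevel sets are compact modulo common translations, because $\ell\ge c_0\ell_0$ and $\mathcal G_h$ is connected.

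By (11), a minimizer lies in the open set $\{d(u_h)<\delta\}$, so it is an unconstrained local minimizer. Its map $u_h$ is not constant, since $\delta<\sqrt2$. Its value is therefore positive, whereas the true poses have value zero. This proves $r(\ell)\le r_*$, and Theorem 1 gives $r(\ell_0)\ge r_*$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

Implicit constants are independent of $\beta\ge1$. The function $F$ is invariant under common translations of $t$ and $s$. Modulo these, the set $\{\Psi\le C_0\}$ is bounded uniformly in $\beta$, and $\pi,\Lambda=O(1)$ on it.

Consider the four updates in order. Each minimizes a $\beta$-strongly convex quadratic over a set containing the current value of the block, where its gradient is $O(1)$. Each block therefore moves by $O(1/\beta)$. This proves the first bound, and gives uniform bounds on the derivatives of $F$ at all points involved.

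Let $\Delta_k=\zeta_k+|v'^{\,k+1}-v'^{\,k}|$. The optimality conditions for $q$ and $s$, followed by the multiplier update, give

$$
\pi^{k+1}=\nu^k+O(\Delta_k),\qquad \nu^{k+1}=(1-\tau)\nu^k+O(\Delta_k).
$$

Hence $e_{k+1}\le(1-\varsigma)e_k+O(\Delta_k)$. Since $v'=v-\pi/\beta$, we also have $\Delta_k\le2\zeta_k+O((e_k+e_{k+1})/\beta)$. For large $\beta$ it follows that

$$
e_{k+1}\le(1-\varsigma/2)e_k+O(\zeta_k),\qquad \Delta_k=O(\zeta_k+e_k). \tag{12}
$$

Let $\nabla\Phi$ denote the Euclidean gradient of $F(v,v)$. The optimality conditions for $p$ and $t$ state that a vector

$$
\mathbf n=\nabla\Phi(v^k)+\beta(v^{k+1}-v^k)+O(\zeta_k+e_k)
$$

is normal to $\mathbb U^n\times\mathbb R^{3n}$ at $v^{k+1}$. As $\mathbf n=O(1)$, its tangential part at $v^k$ is $O(\zeta_k)$. This proves the gradient bound. Likewise $\langle\mathbf n,v^{k+1}-v^k\rangle=O(\zeta_k^2)$, so

$$
\Phi(v^{k+1})-\Phi(v^k)\le-\beta\zeta_k^2+O(\zeta_k^2+\zeta_ke_k).
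$$

Adding the square of the first inequality in (12) gives

$$
\Psi^{k+1}-\Psi^k\le-\beta\zeta_k^2-\tfrac\varsigma2e_k^2+O(\zeta_k^2+\zeta_ke_k),
$$

which is the required decrease for large $\beta$. ∎

### C.2 Proof of Theorem 3

**Convergence.** Start in $\mathcal K$. In the first iteration, the $q$-, $t$- and $s$-subproblems have gradients $O(1)$ at $p^1$, $s^0$ and $t^1$, respectively. Their solutions lie within $O(1/\beta)$ of these points. Thus $\Psi^1<C_0$ for a constant $C_0$ independent of $\beta$, and Lemma 5 applies to all $k\ge1$.

It follows that $\Psi^k$ decreases to a limit $\Psi^\infty$ and that $\zeta_k,e_k\to0$. The Łojasiewicz inequality for $\Phi$, taken modulo translations, gives

$$
(\Psi^k-\Psi^\infty)^\gamma\le C'(\zeta_k+e_k)
$$

for large $k$. By concavity and Lemma 5,

$$
(\Psi^k-\Psi^\infty)^{1-\gamma}-(\Psi^{k+1}-\Psi^\infty)^{1-\gamma}\ge c'(\zeta_k+e_k).
$$

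Hence $\sum_k\zeta_k<\infty$. The iterates converge to a point where $\pi=\nu=0$ and $\operatorname{grad}\Phi=0$.

**The iteration map.** Denote it by $\mathcal T$. The $p$-update has the form

$$
p_i\mapsto\frac{\gamma_ip_i+c_i}{|\gamma_ip_i+c_i|},
$$

where $\gamma_i>0$ is the proximal weight and $c_i$ does not depend on $p$. This is a local diffeomorphism of $\mathbb U$ outside the null set $\{\langle c_i,p_i\rangle=-\gamma_i\}$. Every other update is an invertible affine map of its own block when the remaining blocks are fixed. By Fubini's theorem, preimages of null sets under $\mathcal T$ are null.

At any limit found above, $\gamma_ip_i+c_i=(\beta+O(1))p_i$. For large $\beta$ the limit is therefore a fixed point at which $\mathcal T$ is a local diffeomorphism.

**Part 1.** Consider a limit with $\Phi>0$. By Theorem 1, the Hessian $\mathsf H$ of $\Phi$ there has a negative eigenvalue. Use $(v,\pi,\nu)$ as coordinates. For a tangent vector $\Xi=(\dot v,\dot\pi,\dot\nu)$, the leading term of $\Psi$ about the limit is

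$$
\Psi_2(\Xi)=\tfrac12\langle\dot v,\mathsf H\dot v\rangle+(|\dot\nu|+\varsigma|\dot\pi|)^2 .
$$

Apply Lemma 5 at displacement $\varepsilon\Xi$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. For some $c_1>0$ this gives

$$
\Psi_2(D\mathcal T\,\Xi)\le\Psi_2(\Xi)-c_1|\mathsf H\dot v|^2 .
$$

By the spectral theorem, $|\mathsf H\dot v|^2\ge-c_2\Psi_2(\Xi)$ for some $c_2>0$. Choose $\Xi$ with $\dot\pi=\dot\nu=0$ and $\Psi_2(\Xi)<0$. Then $-\Psi_2((D\mathcal T)^k\Xi)$ grows geometrically, so $D\mathcal T$ has spectral radius greater than one.

Countably many of the neighborhoods given by the center-stable manifold theorem cover all such limits. An orbit converging to one of them eventually stays in one of these neighborhoods, and so enters a null set. Its initial point lies in a countable union of preimages of null sets, which is null.

**Part 2.** Take the graph of Theorem 2 for $\ell=\ell_0$, and choose $C_0$ strictly between the two sides of (11). The set $\{\Phi\le C_0\}$ is compact modulo translations and misses $\{d=\delta\}$. Its parts with $d<\delta$ and $d>\delta$ are therefore a positive distance apart.

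The initial points with $\Psi<C_0$ and $d<\delta$ form an open set. It contains the spurious minimizer, taken with $\pi=\nu=0$. By Lemma 5, the iterates from this set satisfy $\Phi(v^k)\le C_0$ and $\zeta_k\le C/\beta$. For large $\beta$ they never leave the part with $d<\delta$. They converge by the argument above, and the limit has $\Phi>0$. ∎
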